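# RALF: A Round-Optimal Algorithm for Lazy Aggregation in Split Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning on graphs, a graph neural network (GNN) is split among clients, and a server averages their node representations after each of the $L$ layers. Lazy aggregation skips some of these averages, which saves communication but changes the function being computed. We ask how much communication is needed to preserve the function. For arbitrary nonlinear, nonexpansive client layers, we show that $(1+o(1))\sqrt{2L\log(1/\epsilon)}$ rounds are necessary and sufficient for each fixed error $\epsilon$. If the layers have Lipschitz constant $\lambda>1$, a constant fraction of the rounds can be saved exactly when $\lambda<2$. We then count the total number of layer aggregations, which we call the volume. For protocols that combine representations linearly, every fixed schedule has rounds times volume $\Omega(L^2)$, and this is tight up to a logarithm. Random schedules break this barrier. At constant error, our algorithm RALF uses $O(\sqrt L)$ rounds and expected volume $O(L\log^2L)$, while volume $\Omega(L)$ is necessary.

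## 1 Introduction

In vertical federated learning on graphs, several clients hold different features and different edges on the same nodes. Zhang, Hong and Chen [1] split a GNN among these clients. Each client applies a layer on its own graph, and a server aggregates the results before the next layer starts. A forward pass through $L$ layers therefore takes $L$ communication rounds.

Their algorithm, GLASU, lowers this cost by *lazy aggregation*: the server acts at only $K$ of the layers. The choices $K=1$ and $K=L$ recover the earlier models [2] and [3]. The analysis in [1] treats the lazy model as a different network and studies the effect of $K$ experimentally.

This leaves a basic question. *How many aggregations can be skipped without changing the network's output?* The answer might appear to be none, since each layer is nonlinear and needs the previous average. However, averaging is an orthogonal projection, so a perturbation that makes the clients disagree loses norm at the next aggregation. For nonexpansive layers, this limits how much of the output can depend on long chains of exchanges.

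We turn this observation into an algorithm, RALF (Random Aggregation of Layers with Filtering), and prove matching lower bounds. Our contributions are as follows.

1. **Algorithm design:** The clients repeatedly run the whole network locally, correcting each layer with filtered averages from earlier passes. The weights are unchanged, and the server only averages.
2. **Round complexity:** With $K$ rounds the relative error is at most $\exp(-(K+1)^2/2L)$. For $K\approx t\sqrt L$, the optimal error tends to exactly $\mathrm e^{-t^2/2}$. We also determine the optimal exponent when $K$ is proportional to $L$.
3. **Volume complexity:** Aggregating a random subset of layers, with stale values for the others, keeps the optimal order of rounds. The volume is then only polylogarithmically larger than that of one ordinary forward pass.
4. **Necessity of randomness:** No fixed schedule achieves this when representations are combined linearly. We determine the trade-off between rounds and volume for fixed schedules up to a logarithm.

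The results are worst-case statements about evaluating the model. We make no claim about the convergence of training and report no experiments.

## 2 Problem, Background, and Related Works

### 2.1 Problem Setup

There are $M$ clients with a common node set. Client $m$ holds edges $\mathcal E_m$, features $X_m$, and layers $\Phi_{m,1},\dots,\Phi_{m,L}$. For a graph convolutional network (GCN),
$$\Phi_{m,l}(H)=\sigma\big(A(\mathcal E_m)\,H\,W_m[l]\big).$$

We stack the clients' matrices into tuples $Y=(Y_1,\dots,Y_M)$ with norm $\|Y\|^2=\frac1M\sum_m\|Y_m\|_F^2$, and let $\Phi_l$ act on each component by $\Phi_{m,l}$. Server averaging replaces each component by the mean. It is an orthogonal projection $\Pi$, and we write $\Pi^\perp=I-\Pi$. The fully aggregated model is
$$H[0]=X,\qquad H^+[l]=\Phi_l(H[l-1]),\qquad H[l]=\Pi H^+[l].\tag{1}$$

**Assumption A1.** Each $\Phi_{m,l}$ is $\lambda_l$-Lipschitz, with $\lambda_l>0$, and $\Phi_{m,l}(0)=0$.

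A ReLU GCN satisfies A1 with $\lambda_l=\max_m\|A(\mathcal E_m)\|_2\|W_m[l]\|_2$. The model is *nonexpansive* if we may take every $\lambda_l=1$. Put $\Lambda=\prod_l\lambda_l$. The *relative error* of the clients' outputs $\hat H$ is
$$\big(\mathbb E\|\hat H-H[L]\|^2\big)^{1/2}\big/\big(\Lambda\|X\|\big).$$

In round $k$, the server handles a set $\mathcal I_k$ of layers at once. We count the number of *rounds* $K$ and the *volume* $V=\sum_k|\mathcal I_k|$. Direct evaluation of (1) has $K=V=L$, and the lazy aggregation of [1] has $V=K$.

### 2.2 Communication Models

Lower bounds need some restriction, since the clients could otherwise send all their data in one round. We use two models.

**Node-wise protocols.** Data are attached to pairs (client, node), starting with the rows of $X_m$. Between rounds, client $m$ may compute at node $i$ any function of its data on the connected component of $i$ in $\mathcal E_m$. In a round, the server may return at node $i$ any function of the clients' data at node $i$. These functions may be random and may depend on all graphs and weights. This model contains every message-passing split GNN with $K$ aggregation layers, of any depth and width.

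**Span protocols.** Client $m$ holds a linear space $\mathcal K_m[l]$ of layer-$l$ representations. Initially $\mathcal K_m[0]=\operatorname{span}\{X_m\}$, and the other spaces are zero. At any time the client may add the span of $\Phi_{m,l}(\mathcal K_m[l-1])$ to $\mathcal K_m[l]$. In round $k$, for each $l\in\mathcal I_k$, every client receives the whole space $\sum_{m'}\mathcal K_{m'}[l]$. Its output must lie in $\mathcal K_m[L]$. The schedule $(\mathcal I_k)$, fixed or random, does not depend on the model or the input.

RALF is a span protocol, and it is node-wise when the layers are message-passing layers.

### 2.3 Related Works

**Skipping synchronization.** Besides [1–3], work on tensor parallelism delays or thins out synchronization by changing the architecture [4, 5]. We keep the function fixed.

**Polynomial acceleration.** The $L$-th power of a symmetric contraction is within $2\mathrm e^{-K^2/2L}$ of a polynomial of degree $K$ [6–8]. That argument needs a single linear operator, whereas our layers are nonlinear and vary with $l$. The span restriction and the path with alternately owned edges come from Arjevani and Shamir [9].

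**Operator splitting.** The deterministic form of RALF is Peaceman–Rachford splitting [10] applied to the whole trajectory. FedSplit [11] applies this splitting to federated optimization, and Bartel et al. [12] apply it to trajectories of linear dissipative systems. For nonexpansive layers, known rates [13] in a norm weighted exponentially in $l$ lead to $O(\sqrt L\log(L/\epsilon))$ rounds, each of volume $L$. We have not seen this consequence stated, but we regard it as the baseline. We improve it to the exact round complexity and reduce its volume by nearly a factor $\sqrt L$.

**Randomized communication.** ProxSkip [16] skips rounds at random when minimizing a fixed convex objective, and does not reproduce a prescribed trajectory. Our stale estimator is that of SAGA [15]. Our analysis uses exponentially weighted gain bounds as in [14], and treats sampling as a mean-square disturbance as in [17].

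**Quantum query algorithms.** A similar quadratic relation between projections and reflections appears in bomb query complexity [18]. Reusing a memory over repeated passes is also the idea behind transducers [19]; see [20] for high-precision versions. Those results concern linear maps. Our trade-off lower bound borrows the Zeno rotation used in [18].

## 3 Proposed Approach

### 3.1 Repeated Passes with Filtered Corrections

The clients make passes $k=0,\dots,K$ through the network, with one round between consecutive passes. Fix $r\in(0,1)$. A real power series $f(u)=\sum_jf_ju^j$ acts on a sequence of passes by
$$(f*x)^k=\sum_{j\ge0}f_j\,r^j\,x^{k-j}.$$
All sequences produced by the algorithm are zero for $k<0$.

We use three filters $g,p,b$ with $b(0)=0$, and put $z=g(r)$. Let $a_l^k$ be the local output of layer $l$ in pass $k$. Its filtered disagreement is $d_l^k=\Pi^\perp(p*a_l)^k$. Given estimates $\hat d_l$ of $d_l$, the clients pass on
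$$y_l^k=z^{-1}\big[(g*a_l)^k-(b*\hat d_l)^k\big].\tag{2}$$
Because $b(0)=0$, this uses estimates from earlier passes only. A whole pass therefore needs no communication.

### 3.2 Random Lazy Aggregation

After each pass, each layer is aggregated independently with probability $q$. The clients store the most recently observed disagreement $s_l$ and use it to form an unbiased estimate of $d_l^k$.

**Algorithm 1 (RALF).** Set $s_l=0$ for all $l$. For $k=0,\dots,K$:

1. **Clients:** Set $y_0^k=X$. For $l=1,\dots,L$, compute $a_l^k=\Phi_l(y_{l-1}^k)$ and then $y_l^k$ by (2). If $k=K$, go to the output.
2. **Server:** Include each layer in $\mathcal I_{k+1}$ independently with probability $q$. For $l\in\mathcal I_{k+1}$, average the clients' values of $(p*a_l)^k$ and broadcast the result.
3. **Clients:** For $l\in\mathcal I_{k+1}$, set $\hat d_l^k=s_l+(d_l^k-s_l)/q$ and then $s_l=d_l^k$. For the other layers, set $\hat d_l^k=s_l$.

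**Output:** $\hat H=(1-r^2)\sum_{k=0}^Kr^{2(K-k)}y_L^k$.

### 3.3 Choice of Filters

Write $g_0=g-bp$. On average, (2) applies $g/z$ to the component on which the clients agree, and $g_0/z$ to the rest.

**Full schedule.** Let $v=(K+1)/L$ and
$$q=1,\quad r^2=\frac{1-v}{1+v},\quad p=1,\quad g=\frac{r+u}{1+ru},\quad g_0=\frac{r-u}{1-ru},\quad b=g-g_0.\tag{F1}$$
In this case (2) is equivalent to the Peaceman–Rachford recursion
$$y_l^k=\frac{a_l^k+w_l^k}{1+v},\qquad w_l^{k+1}=(2\Pi-I)(2v\,y_l^k-w_l^k),\qquad w_l^0=0.$$

**Random schedule.** The filters (F1) have modulus one on the unit circle, so they cannot absorb sampling noise. We create the necessary slack with a fractional power. Let
$$v=\frac{K+1}{12L},\qquad r=1-v,\qquad \alpha=1-\frac1{\log(1/v)},\qquad q=\min\{1,\,408\,v\log^2(1/v)\}.$$
With $F_0=v^\alpha(1-u)^{-\alpha}$ and $F_1=v^\alpha(1-u)$, take
$$g=\frac{1-F_1}{1+F_1},\qquad p=\frac{F_0^{1/2}}{1+F_0},\qquad b=\frac{2F_0^{1/2}\big(1-(1-u)^{1+\alpha}\big)}{1+F_1}.\tag{F2}$$
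Then $g_0=(1-F_0)/(1+F_0)$. Neither choice depends on the layers or their Lipschitz constants.

## 4 Communication Analysis

All proofs are in the appendices. Define
$$\psi(v)=\tfrac12\big[(1+v)\log(1+v)+(1-v)\log(1-v)\big],\qquad 0\le v\le1.$$
This function increases from $0$ to $\log2$ and satisfies $\psi(v)\ge v^2/2$.

### 4.1 Upper Bounds

**Theorem 1.** *Under A1, for $0\le K\le L-2$, Algorithm 1 with (F1) has relative error at most*
$$\exp\Big(-L\,\psi\big(\tfrac{K+1}L\big)\Big)\le\exp\Big(-\frac{(K+1)^2}{2L}\Big).$$

**Theorem 2.** *Under A1, for $0\le K\le L-1$, Algorithm 1 with (F2) has relative error at most $\exp(-(K+1)^2/24L)$, and*
$$\mathbb EV\le34\,(K+1)^2\log^2(12L).$$
*Hence, for $L\ge2$, relative error $\epsilon\le1/2$ is attained with $O(\sqrt{L\log(1/\epsilon)})$ rounds and expected volume $O(L\log^2L\,\log(1/\epsilon))$.*

**Remark 1.** For $L=64$, Theorem 1 gives relative error below $0.05$ in 19 rounds. The constants in Theorem 2 are large, so its saving in volume is asymptotic. In both cases the clients pay with $K+1$ local passes.

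**Remark 2.** For nonexpansive layers with $\Phi_l(0)\neq0$, both bounds hold with $\|X\|$ replaced by $(\sum_l\|H^+[l]\|^2)^{1/2}$. This covers biases and initial residual connections.

### 4.2 Lower Bounds

Let $\epsilon^\star(L,K)$ be the supremum, over nonexpansive message-passing models satisfying A1, of the infimum over node-wise $K$-round protocols of the worst relative error over inputs.

**Theorem 3.** *(a) Let $0\le K<L$, and let $j\in\{K+1,K+2\}$ have the parity of $L$. Then*
$$\frac{\mathrm e^{-L\psi(j/L)}}{L+1}\le\epsilon^\star(L,K)\le\mathrm e^{-L\psi((K+1)/L)}.$$
*Moreover, $\epsilon^\star(L,L-1)=2^{-L}$.*

*(b) For each $t\ge0$, $\ \lim_{L\to\infty}\epsilon^\star(L,\lfloor t\sqrt L\rfloor)=\mathrm e^{-t^2/2}$.*

*The lower bounds hold with two clients and linear layers.*

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and let $\lambda_l=\lambda$ for all $l$. The number of rounds that node-wise protocols need to guarantee error $\epsilon\|X\|$ is, as $L\to\infty$,*
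$$\begin{cases}(1+o(1))\sqrt{2L\log(1/\epsilon)},&\lambda=1,\\ (1+o(1))\,\psi^{-1}(\log\lambda)\,L,&1<\lambda<2,\\ L,&\lambda\ge2.\end{cases}$$

For example, deep models with $\lambda=1.1$ need about $43\%$ of their $L$ rounds.

**Theorem 4.** *Let $L\ge2$, and consider span protocols on nonexpansive models satisfying A1.*

*(a) If a fixed schedule gives relative error below $1/2$ on all two-client models, then $KV\ge L^2/600$.*

*(b) If a random schedule gives relative error at most $1/3$ on all two-client models, then $\mathbb EV\ge L/6$.*

*(c) For each integer $1\le B\le L$ and each $\epsilon\in(0,1)$, a fixed schedule attains relative error $\epsilon$ with*
$$K=O\big(\sqrt{BL\log(2B/\epsilon)}\big),\qquad V=O\big(L\sqrt{(L/B)\log(2B/\epsilon)}\big).$$

**Remark 3.** With $O(\sqrt L)$ rounds, a fixed schedule needs volume $\Omega(L^{3/2})$, while a random schedule needs only $O(L\log^2L)$. Plain lazy aggregation has $V=K$, so it needs $\Omega(L)$ rounds wherever the aggregation layers are placed.

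### 4.3 Special Cases

The proofs of Theorems 1 and 2 use only that $\Pi$ is an orthogonal projection and that the stacked layers satisfy A1. This gives two further consequences.

**Centralized GNNs.** Let $A$ be a symmetric nonnegative adjacency matrix with positive degree matrix $D$, and let $P=D^{-1}A$. Consider
$$Z[l](i)=\phi_l\big((PZ[l-1])(i)\big),$$
where $\phi_l$ is nonexpansive and $\phi_l(0)=0$. A ReLU GCN with symmetric normalization and weights of norm at most one has this form after substituting $Z=D^{-1/2}H$.

Work with functions on directed edges, normed by $\sum_{i,j}A_{ij}\|Y(i,j)\|^2$. Let $\Pi$ take the weighted mean over $j$. Put $\Phi_l(Y)(i,j)=\phi_{l-1}(Y(j,i))$, with $\phi_0$ the identity, and $X(i,j)=Z[0](i)$. Then (1) computes $PZ[L-1]$.

Apply Theorem 1 with $K=R-1$, followed by $\Pi$ and $\phi_L$. For $1\le R<L$, this shows that *$Z[L]$ is within relative error $\mathrm e^{-R^2/2L}$, in the degree-weighted norm, of a function of the $R$-hop neighborhoods.* The classical bound [6–8] thus extends to nonlinear networks.

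**Federated averaging.** Gradient steps on convex $\beta$-smooth losses with step size at most $2/\beta$ are nonexpansive. Draw the mini-batches in advance, and regard each client's local work in one round as a layer. By Remark 2, the $L$-th iterate of federated averaging can be reproduced in $O(\sqrt{L\log(L/\epsilon)})$ rounds, with error $\epsilon\max_l\|H^+[l]\|$.

## 5 Conclusion

A nonexpansive split GNN can be evaluated in about $\sqrt{2L\log(1/\epsilon)}$ rounds, and in general no fewer. Random lazy aggregation keeps this order of rounds at nearly linear volume, which no fixed schedule can do in the span model. We do not know whether the factor $\log^2L$ in Theorem 2 is necessary. Our bounds also scale with the product of the layers' Lipschitz constants, which may overstate the sensitivity of a trained network.

## References

[1] X. Zhang, M. Hong, J. Chen. GLASU: A communication-efficient algorithm for federated learning with vertically distributed graph data. arXiv:2303.09531.

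[2] J. Zhou et al. Vertically federated graph neural network for privacy-preserving node classification. 2020.

[3] X. Ni et al. A vertical federated learning framework for graph convolutional network. 2021.

[4] Ladder-residual: parallelism-aware architecture for accelerating large model inference with communication overlapping. arXiv:2501.06589.

[5] Tensor-parallelism with partially synchronized activations. arXiv:2506.19645.

[6] D. J. Newman, T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.

[7] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.

[8] S. Sachdeva, N. K. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.

[9] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[10] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

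[11] R. Pathak, M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. arXiv:2005.05238.

[12] A. Bartel, M. Günther, B. Jacob, T. Reis. Operator splitting based dynamic iteration for linear port-Hamiltonian systems. arXiv:2208.03574.

[13] P. Giselsson. Tight global linear convergence rate bounds for Douglas–Rachford splitting. *J. Fixed Point Theory Appl.*, 2017.

[14] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[15] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[16] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.

[17] N. Elia. Remote stabilization over fading channels. *Systems Control Lett.*, 2005.

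[18] C. Y.-Y. Lin, H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory Comput.*, 2016.

[19] A. Belovs, S. Jeffery, D. Yolcu. Taming quantum time complexity. *Quantum*, 2024.

[20] D. An, D. Dong, C. Shao, Y. Zhang, C. Zhao. Transducer-based linear combination of unitaries: theory and applications. arXiv:2609.40073.

## Appendix A Proofs for Section 4.1

### A.1 Admissible Filters

Write $\|b\|_2^2=\sum_jb_j^2$. Put $\kappa=0$ if $q=1$, and $\kappa=6\|b\|_2^2/q$ otherwise. Call the parameters *admissible* if $g,p$ are bounded and analytic in the unit disc, $\|b\|_2<\infty$, $b(0)=0$, $z>0$, and the following hold:

- **(C1)** $g_0(r)=0$.
- **(C2)** $|g|\le1$ and $|g_0|^2+\kappa|p|^2\le1$ in the unit disc.
- **(C3)** $q=1$ or $q\ge2(1-r^2)$.

For all integers $k\le K$, including negative ones, let $\omega_k=(1-r^2)r^{2(K-k)}$. These weights sum to one, and those with $k<0$ sum to $r^{2K+2}$. Define
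$$\|x\|_\omega^2=\sum_{k\le K}\omega_k\,\mathbb E\|x^k\|^2.$$
We identify a vector with the constant sequence on all $k\le K$. A filter $f$ multiplies such a sequence by $f(r)$.

**Lemma 1 (One layer).** *For admissible parameters and every $l$,*
$$z\,\|y_l-H[l]\|_\omega\le\|a_l-H^+[l]\|_\omega.$$

*Proof.* The sequence $a_l$ depends only on the sampling decisions of layers before $l$. Condition on these. Then $a_l$ is deterministic, and the decisions of layer $l$ remain independent. Drop the subscript $l$, and put $\delta=a-H^+[l]$.

Let $\eta^k=\hat d^k-d^k$ for $0\le k<K$, and $\eta^k=0$ otherwise. The value at $k=K$ is irrelevant because $b(0)=0$. By (2),
$$zy=g*\Pi a+g_0*\Pi^\perp a-b*\eta.$$
Since $g(r)=z$ and $g_0(r)=0$, it follows that
$$z(y-H[l])=g*\Pi\delta+g_0*\Pi^\perp\delta-b*\eta.\tag{3}$$

*The noise term.* If $q=1$ then $\eta=0$, so suppose $q<1$. Let $s^k$ be the stale value during pass $k$, and let $\xi^k$ indicate aggregation after that pass. Then
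$$\eta^k=(\xi^k/q-1)(d^k-s^k).$$
These are martingale differences, with $\mathbb E\|\eta^k\|^2\le q^{-1}\mathbb E\|d^k-s^k\|^2$. Their orthogonality and the identity $\omega_kr^{2j}=\omega_{k-j}$ give
$$\|b*\eta\|_\omega^2\le\|b\|_2^2\,\|\eta\|_\omega^2.$$

Put $d^\star=p(r)\Pi^\perp H^+[l]$, so that $d-d^\star=p*\Pi^\perp\delta$. The time since the last aggregation is geometric, and $d^j=0$ for $j<0$. Hence, for $k\ge0$,
$$\mathbb E\|s^k-d^\star\|^2=\sum_{j<k}q(1-q)^{k-1-j}\|d^j-d^\star\|^2.$$
Multiply by $\omega_k$ and sum over $0\le k\le K$. The result is at most $\|d-d^\star\|_\omega^2$ times
$$\sum_{i\ge0}q(1-q)^ir^{-2(i+1)}=\frac q{q-(1-r^2)}\le2,$$
where we used (C3). Since $\|d^k-s^k\|^2\le2\|d^k-d^\star\|^2+2\|s^k-d^\star\|^2$, we obtain $\|\eta\|_\omega^2\le(6/q)\|d-d^\star\|_\omega^2$. Therefore
$$\|b*\eta\|_\omega^2\le\kappa\,\|p*\Pi^\perp\delta\|_\omega^2.\tag{4}$$

*Combining the terms.* The first two terms of (3) are deterministic and orthogonal, and the third has mean zero. By (4),
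$$z^2\|y-H[l]\|_\omega^2\le\|g*\Pi\delta\|_\omega^2+\|g_0*\Pi^\perp\delta\|_\omega^2+\kappa\|p*\Pi^\perp\delta\|_\omega^2.$$
For a bounded sequence $x$, put $\tilde x^k=\sqrt{\omega_k}\,x^k$ for $k\le K$ and $\tilde x^k=0$ for $k>K$. Then $\tilde x$ is square-summable, and
$$\sqrt{\omega_k}\,(f*x)^k=\sum_jf_j\tilde x^{k-j}\qquad(k\le K).$$
Parseval's identity and (C2) now bound the right side above by $\|\Pi\delta\|_\omega^2+\|\Pi^\perp\delta\|_\omega^2=\|\delta\|_\omega^2$. Taking expectations over the earlier layers finishes the proof. ∎

**Lemma 2 (All layers).** *Under A1, admissible parameters give relative error at most $z^{-L}r^{K+1}$.*

*Proof.* Because $\Phi_l(0)=0$, the identity $a_l^k=\Phi_l(y_{l-1}^k)$ also holds for $k<0$. Hence
$$\|a_l-H^+[l]\|_\omega\le\lambda_l\|y_{l-1}-H[l-1]\|_\omega.$$
The input is correct for $k\ge0$ and zero for $k<0$, so $\|y_0-X\|_\omega=r^{K+1}\|X\|$. Applying Lemma 1 at each layer gives
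$$\|y_L-H[L]\|_\omega\le\Lambda z^{-L}r^{K+1}\|X\|.$$
Finally, $\hat H=\sum_{k\le K}\omega_ky_L^k$, so Jensen's inequality gives the claim. ∎

For Remark 2, treat the terms with $k<0$ separately. This gives
$$\|a_l-H^+[l]\|_\omega^2\le\|y_{l-1}-H[l-1]\|_\omega^2+r^{2K+2}\|H^+[l]\|^2,$$
and the first term on the right can be omitted when $l=1$. Iterating with Lemma 1 and $z\le1$ proves the remark.

### A.2 Proof of Theorem 1

In (F1), both $g$ and $g_0$ map the unit disc to itself. They agree at $0$, and $g_0(r)=0$. The parameters are therefore admissible. We have $z=2r/(1+r^2)=\sqrt{1-v^2}$, so
$$z^{-L}r^{K+1}=(1-v^2)^{-L/2}\Big(\frac{1-v}{1+v}\Big)^{vL/2}=\mathrm e^{-L\psi(v)}.$$
Apply Lemma 2. ∎

### A.3 Proof of Theorem 2

Here $v\le1/12$, $1/2<\alpha<1$, and $v^\alpha=\mathrm ev$. We have $b(0)=0$. Also $F_0(r)=1$, which gives (C1). Condition (C3) holds because $2(1-r^2)\le4v$.

In the unit disc, $\operatorname{Re}F_1>0$ and $|\arg F_0|\le\alpha\pi/2$. Hence $|g|\le1$, and
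$$1-|g_0|^2=\frac{4\operatorname{Re}F_0}{|1+F_0|^2}\ge4\cos(\alpha\pi/2)\,|p|^2\ge4(1-\alpha)|p|^2.$$
In particular, $p$ is bounded.

Next, $|1+F_1|\ge1$ and $|1-(1-u)^{1+\alpha}|\le5$. So $b$ is a bounded multiple of the $H^2$ function $F_0^{1/2}$, with $|b|^2\le100|F_0|$. Using $|1-\mathrm e^{\mathrm i\theta}|\ge2|\theta|/\pi$ for $|\theta|\le\pi$, we get
$$\|b\|_2^2\le\frac{100\,\mathrm ev}\pi\int_0^\pi(2\theta/\pi)^{-\alpha}\,d\theta\le\frac{100\,\mathrm ev}{1-\alpha}.$$
If $q<1$, then $q\ge150\,\mathrm ev/(1-\alpha)^2$, and so $\kappa\le4(1-\alpha)$. This proves (C2).

Finally, $z=(1-\mathrm ev^2)/(1+\mathrm ev^2)$, so $\log(1/z)\le2\mathrm ev^2/(1-\mathrm ev^2)\le6v^2$. Lemma 2 bounds the relative error by
$$\exp\big(6Lv^2-(K+1)v\big)=\exp\big(-(K+1)^2/24L\big).$$
The expected volume is $qKL\le34(K+1)^2\log^2(12L)$. For the last claim, take $K+1=\lceil\sqrt{24L\log(1/\epsilon)}\rceil$, or evaluate (1) directly if this number exceeds $L$. ∎

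## Appendix B Proofs for Section 4.2

### B.1 Proof of Theorem 3

The upper bounds follow from Theorem 1. For $K=L-1$, use the filters (F1) with arbitrary $r$. Lemma 2 gives relative error $((1+r^2)/2)^L$, which tends to $2^{-L}$ as $r\downarrow0$.

For the lower bounds, take an even cycle, long enough that nothing below wraps around, and label its nodes by integers. Client 1 owns the edges $\{2i,2i+1\}$, and client 2 owns the rest. Each adjacency matrix $A_m$ is a symmetric permutation matrix. Both clients receive the same input $x$.

Between rounds, information crosses at most one edge. After $K$ rounds and the final local computation, an input at node $0$ can affect only nodes within distance $K+1$. At each of the nodes $\pm(K+1)$, it can affect only one client's output.

We use the following observation. If some output coordinates have the same distribution on inputs $x$ and $-x$, and their targets are $h$ and $-h$, then one of these inputs has mean squared error at least $\|h\|^2$.

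**(a)** Let $\Phi_{m,l}(H)=A_mH$, and let $x$ be the indicator of node $0$. The target is the distribution of a simple random walk after $L$ steps. Its value at each of the nodes $\pm j$ is
$$\pi_j=2^{-L}\binom L{(L+j)/2}.$$
At each of these two nodes, at least one client's output is unaffected by $x$. Each client has weight $1/2$ in the norm, so the relative error is at least $\pi_j$. The standard entropy bound gives $\pi_j\ge\mathrm e^{-L\psi(j/L)}/(L+1)$. For $K=L-1$ we have $\pi_j=2^{-L}$.

**(b)** Identify two real features with one complex feature. Fix $s>t$, put $\theta=s/\sqrt L$, and let
$$\Phi_{m,l}(H)=\cos\theta\,H+\mathrm i\sin\theta\,A_mH.$$
This is an isometry because $A_m$ is a symmetric involution. The averaged layer $T$ is a convolution with Fourier symbol $\hat T(\xi)=\cos\theta+\mathrm i\sin\theta\cos\xi$, and $|\hat T|\le1$.

Put $n=\lfloor(s-t)\sqrt L/2\rfloor$ and $\Delta=\lfloor s\sqrt L\rfloor$. Let $x(j)=\mathrm i^j/\sqrt n$ for $-n<j\le0$, and $x(j)=0$ elsewhere. Write $\xi=\pi/2+\varphi$. Uniformly for $|\varphi|\le L^{-1/4}$,
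$$\hat T(\xi)^L=\cos^L\theta\,(1-\mathrm i\tan\theta\sin\varphi)^L=\mathrm e^{-s^2/2}\mathrm e^{-\mathrm i\Delta\varphi}+O(L^{-1/4}).$$
Since $|\hat x(\xi)|^2\le1/(n\sin^2(\varphi/2))$, the Fourier mass of $x$ outside this range is $O(L^{-1/4})$.

Thus, up to a phase and an $o(1)$ error in norm, $T^Lx$ equals $\mathrm e^{-s^2/2}$ times the shift of $x$ by $\Delta$. For large $L$, this shift is supported on nodes beyond $\Delta-n>\lfloor t\sqrt L\rfloor+1$, where the outputs do not depend on $x$. The lower limit of the relative error is therefore at least $\mathrm e^{-s^2/2}$. Let $s\downarrow t$. ∎

### B.2 Proof of Corollary 1

Replacing $\Phi_l(Y)$ by $\lambda^{-l}\Phi_l(\lambda^{l-1}Y)$ shows that the optimal error is $\lambda^L\epsilon^\star(L,K)\|X\|$. This quantity is nonincreasing in $K$. The case $\lambda=1$ follows from Theorem 3(b). The case $1<\lambda<2$ follows from Theorem 3(a), since $\psi$ is continuous and strictly increasing. For $\lambda\ge2$, we have $\lambda^L\epsilon^\star(L,L-1)\ge1>\epsilon$. ∎

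### B.3 Proof of Theorem 4

**The instances.** Use one node with a self-loop, identity activations, and input $e_0$ at both clients, where $e_0,e_1,\dots$ are orthonormal. For $j\le\lfloor L/2\rfloor$, call the pair of layers $2j-1,2j$ *gate $j$*. In both layers, client 1 applies the identity and client 2 applies $R_j=I-2\nu_j\nu_j^\top$. Here $\nu_j$ is a unit vector or zero, and it is zero unless specified. A leftover last layer is the identity.

In the model (1), gate $j$ applies the projection $I-\nu_j\nu_j^\top$. Say that the gate is *aggregated in round $k$* if $2j-1\in\mathcal I_k$.

**Lemma 3 (Confinement).** *Let $e_0\in\mathcal N_0\subseteq\dots\subseteq\mathcal N_K$ be subspaces such that $R_j\mathcal N_{k-1}\subseteq\mathcal N_k$ whenever gate $j$ is aggregated in round $k$. Then both outputs lie in $\mathcal N_K$.*

*Proof.* We claim that after $k$ rounds, $\mathcal K_2[2j-1]\subseteq R_j\mathcal N_k$ for every gate $j$, and all other spaces lie in $\mathcal N_k$. This holds initially. Local computation preserves it because $R_j^2=I$. Aggregating the first layer of gate $j$ in round $k$ produces a subspace of $\mathcal N_{k-1}+R_j\mathcal N_{k-1}$. This sum is $R_j$-invariant and lies in $\mathcal N_k$, so it also lies in $R_j\mathcal N_k$. Aggregating any other layer stays within $\mathcal N_{k-1}$. ∎

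**Part (b).** Give a single gate the vector $\nu_j=(e_0-e_1)/\sqrt2$. The target is $(e_0+e_1)/2$. If this gate is never aggregated, Lemma 3 confines the outputs to $\operatorname{span}\{e_0\}$, and the error is at least $1/2$. Relative error $1/3$ therefore requires every gate to be aggregated with probability at least $5/9$. Hence $\mathbb EV\ge\frac59\lfloor L/2\rfloor\ge L/6$.

**Part (a).** The same instance shows that $V\ge\lfloor L/2\rfloor\ge L/3$, and in particular $K\ge1$. Put $n=\lfloor L/(8K)\rfloor$. If $n<3$, then $K>L/24$ and we are done. Assume $n\ge3$, and put $h=\lfloor n/3\rfloor\ge n/5$. Form $2K$ consecutive groups of $2n$ gates each.

For a group $\gamma$ and $t\in\{0,\dots,K+1\}$, let $\tau_\gamma(t)$ be the least $t'\le K$ such that the group receives more than $n$ gate aggregations during the rounds in $(t,t']$. Put $\tau_\gamma(t)=K+1$ if there is no such $t'$. This function is nondecreasing. At least $n$ gates of the group are not aggregated in any round strictly between $t$ and $\tau_\gamma(t)$.

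Let $f_\gamma(i)$ be the largest value of $\tau_{\gamma_j}\circ\dots\circ\tau_{\gamma_1}(0)$ over $0\le j\le i$ and $\gamma_1<\dots<\gamma_j\le\gamma$. It is nondecreasing in both $\gamma$ and $i$, and
$$f_\gamma(i)\ge\tau_\gamma\big(f_{\gamma-1}(i-1)\big).\tag{5}$$

*Step 1: we show that $f_{2K}(h)\le K$.* Otherwise there are groups $\gamma_1<\dots<\gamma_j$, with $j\le h$, and times $0=t_0<\dots<t_j=K+1$ satisfying $t_i=\tau_{\gamma_i}(t_{i-1})$. In group $\gamma_i$, choose $n$ gates that are not aggregated strictly between $t_{i-1}$ and $t_i$. Give the $s$-th chosen gate the vector
$$\nu=-\sin\Big(\frac{s\pi}{2n}\Big)e_{i-1}+\cos\Big(\frac{s\pi}{2n}\Big)e_i.$$
These $n$ projections map $e_{i-1}$ to $\cos^n(\pi/2n)\,e_i$. The target is therefore $\cos^{nj}(\pi/2n)\,e_j$, whose norm is at least
$$1-\frac{j\pi^2}{8n}\ge1-\frac{\pi^2}{24}>\frac12.$$

Put $\mathcal N_k=\operatorname{span}\{e_i:t_i\le k\}$. If $t_i<k\le t_{i+1}$, then $\mathcal N_{k-1}=\operatorname{span}\{e_0,\dots,e_i\}$. Every reflection preserves this space except those of the chosen gates in group $\gamma_{i+1}$. Such a gate can be aggregated in round $k$ only if $k=t_{i+1}$, and then $\mathcal N_k$ contains $e_{i+1}$. So Lemma 3 applies. The outputs are orthogonal to $e_j$, and the error exceeds $1/2$, a contradiction.

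*Step 2: we count aggregations.* By Step 1, for each $1\le i\le h$ the integer sequence $\gamma\mapsto f_\gamma(i)$ increases at most $K$ times. Hence $f_\gamma(i)=f_{\gamma-1}(i)$ for at least $hK$ of the $2hK$ pairs $(\gamma,i)$. For each such pair, (5) shows that group $\gamma$ receives more than $n$ aggregations during
$$\big(f_{\gamma-1}(i-1),\,f_{\gamma-1}(i)\big].$$
For a fixed $\gamma$, these intervals are disjoint. Since $n\ge3L/(32K)$, we conclude that
$$V\ge nhK\ge\frac{Kn^2}5\ge\frac{9L^2}{5120\,K}\ge\frac{L^2}{600\,K}.$$

**Part (c).** Divide the layers into $B$ consecutive blocks of length at most $n=\lceil L/B\rceil$. Put $\delta=\epsilon/(2B)$ and $K'=\lceil\sqrt{2n\log(1/\delta)}\rceil$. Evaluate the blocks in turn by Theorem 1 with $K'$ rounds, or directly if a block has at most $K'+1$ layers.

An incoming error $E$ becomes at most $E+\delta(\|X\|+E)$ after one block. The final relative error is thus at most $(1+\delta)^B-1\le\epsilon$. The protocol uses at most $B(K'+1)$ rounds and volume at most $L(K'+1)$, which gives the stated bounds. ∎
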